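\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\de}{\mathrm{d}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Tr}{Tr}

\title[Interpolation with exceptional pairs]{The interpolation method with exceptional pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quenched free energies of two centered Gaussian vectors are ordered when all their $L^2$ distances are ordered. We allow this condition to fail on a graph of exceptional pairs, and show that the inequality survives up to an error that does not depend on the number of variables. If the graph has clique number $\omega$, the error is at most $\sqrt{\gamma(\omega-1)/2}$, where $\gamma$ is the largest excess of a squared distance. It is also at most $(R_X+R_Y)\sqrt{2\log\omega}$, where $R_X,R_Y$ are the radii of the two metrics. As examples we obtain superadditivity, up to explicit errors, for mixed $p$-spin models with odd interactions, and the thermodynamic limit of a GREM with infinitely many levels coupled to such a model.
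\end{abstract}

\maketitle

\section{Introduction}

Many inequalities for Gaussian vectors are proved by moving one covariance matrix into another and checking the sign of a derivative. In the theory of mean field spin glasses this idea was used by Guerra and Toninelli \cite{GT} to obtain the thermodynamic limit of the Sherrington--Kirkpatrick model, and then in \cite{CONT} for the Generalized Random Energy Model (GREM) of Derrida \cite{DERR}. In both papers the variances of the two vectors agree and their covariances are ordered.

Boccagna and Gabrielli \cite{BG} emphasized that only the $L^2$ metrics $d_X,d_Y$ of the centered Gaussian vectors $X,Y\in\R^n$ matter. For $f(x)=\log\sum_iw_i\ex^{x_i}$ with positive weights, their main theorem gives $\E f(X)\le\E f(Y)$ whenever $d_X(i,j)\le d_Y(i,j)$ for all $i,j$. They applied it to a GREM with infinitely many levels. The theorem is the positive temperature form of the Sudakov--Fernique inequality \cite{F,V}, and the inequality also appears in Chatterjee's note \cite{C}. Recent extensions treat other functionals \cite{GS} or, up to a multiplicative constant, subgaussian vectors \cite{vH}. They still impose a condition on every pair.

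If the condition fails, set $\gamma=\max_{i,j}(d_X^2(i,j)-d_Y^2(i,j))$. The closest earlier result known to us is Chatterjee's error bound \cite{C}, whose one-sided form is $\E f(X)-\E f(Y)\le\sqrt{\gamma\log n}$; see \cite{CCK} for related bounds on distribution functions. It is easy to replace $n$ by the chromatic number of the graph of \emph{exceptional pairs}, those with $d_X>d_Y$. For a system of $N$ spins this is often of no help, since $\gamma$ and the logarithm of the chromatic number can both be of order $N$, like the free energy itself.

We show that the \emph{clique number} $\omega$ of this graph is enough to control the error. For all centered Gaussian vectors and all positive weights,
\begin{equation}\label{intro}
\E f(X)-\E f(Y)\le\min\left\{\sqrt{\frac{\gamma(\omega-1)}2}\,,\ (R_X+R_Y)\sqrt{2\log\omega}\right\},
\end{equation}
where $R_X,R_Y$ are the radii of the two Euclidean metrics. So the metric condition has to hold only for one pair among any $\omega+1$ indices, and $n$ plays no role. The theorem of \cite{BG} is the case $\omega=1$. The first bound follows from a finer one, $r\sqrt k$, where $k$ and $r$ are the largest dimension and the largest radius of a Euclidean simplex with edge lengths $(d_X^2-d_Y^2)^{1/2}$. The numerical constants in this finer bound and in the second bound of \eqref{intro} are optimal. Moreover, for every graph of allowed exceptions, $\sqrt{\log\omega}$ is the correct order of the best coefficient of $R_X+R_Y$. Chatterjee's bound can still be smaller than \eqref{intro} when $\omega$ is large, and we do not know whether $\sqrt{\gamma\log\omega}$ is always an upper bound.

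Small cliques arise naturally for odd $p$-spin interactions, because only few vectors can have pairwise negative scalar products. This fact is also behind Talagrand's positivity principle \cite{T,P}, which removes negative overlaps asymptotically by means of a perturbation and the Ghirlanda--Guerra identities. With \eqref{intro} it can be used at finite volume and without perturbation. We obtain in this way the Guerra--Toninelli inequality for mixtures with odd terms and arbitrary weights, with an explicit error. Convergence of the free energy is by now known even for non-convex models with product reference measure, with rate $N^{-1/4}$ for finitely many spin values \cite{Ho,CCM}. Those proofs use the structure and the symmetries of the models, whereas \eqref{intro} concerns arbitrary Gaussian vectors.

\smallskip

The paper is organized as follows.

Section 2 recalls the interpolation formula, introduces the geometric quantities attached to a pair of metrics, and then states and proves the main inequalities, Theorems \ref{main1} and \ref{main2}.

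Section 3 contains two examples: the mixed $p$-spin model, and a GREM with infinitely many levels to which a mixed $p$-spin interaction is added.

Three elementary facts are proved in the Appendix.

\section{The interpolation method}

\subsection{The interpolation formula}

Throughout this section $X,Y$ are centered Gaussian vectors in $\R^n$, $n\ge2$, with possibly degenerate covariance matrices $C^X,C^Y$. We take them independent. We write $(\cdot,\cdot)$ for the Euclidean scalar product, $e_1,\dots,e_n$ for the canonical basis, and $\mathbf 1=(1,\dots,1)$. Set
\begin{equation}\label{defD}
d_X(i,j)\coloneqq\sqrt{\E(X_i-X_j)^2}\,,\qquad D_{ij}\coloneqq d_X^2(i,j)-d_Y^2(i,j)\,.
\end{equation}
With $A\coloneqq C^X-C^Y$ we have
\begin{equation}\label{DA}
D_{ij}=A_{ii}+A_{jj}-2A_{ij}\,.
\end{equation}

\begin{lemma}\label{interp}
Let $h\in C^2(\R^n)$ have bounded first and second derivatives, and suppose that $h(x+s\mathbf 1)=h(x)+s$ for all $x\in\R^n$, $s\in\R$. Then
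\[
\E h(X)-\E h(Y)=-\frac14\int_0^1\E\Tr\Big(D\,\nabla^2h\big(\sqrt t\,X+\sqrt{1-t}\,Y\big)\Big)\,\de t\,.
\]
\end{lemma}

\begin{proof}
By Gaussian integration by parts, the derivative of $\E h(\sqrt tX+\sqrt{1-t}Y)$ is $\frac12\E\Tr(A\nabla^2h)$. The rows and columns of $\nabla^2h$ sum to zero, so \eqref{DA} gives $\Tr(D\nabla^2h)=-2\Tr(A\nabla^2h)$.
\end{proof}

Given weights $w_1,\dots,w_n>0$, define
\begin{equation}\label{deff}
f(x)\coloneqq\log\sum_{i=1}^nw_i\ex^{x_i}\,,\qquad p_i(x)\coloneqq\frac{\partial f}{\partial x_i}(x)=\frac{w_i\ex^{x_i}}{\sum_jw_j\ex^{x_j}}\,.
\end{equation}
Since $-\Tr(D\nabla^2f)=\sum_{i,j}D_{ij}p_ip_j$, Lemma \ref{interp} yields the result that we are going to extend.

\begin{theorem}[\cite{BG,C}]\label{old}
If $d_X(i,j)\le d_Y(i,j)$ for all $i,j$, then $\E f(X)\le\E f(Y)$.
\end{theorem}

We will also use the classical representation of $f$ through Gumbel variables.

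\begin{lemma}\label{gumbel}
Let $T_1,\dots,T_n$ be independent exponential variables of mean one, and let $\eta_i\coloneqq\log(w_i/T_i)$. For every $x\in\R^n$,
\[
f(x)=\E\max_i(x_i+\eta_i)+\E\log T_1\,,\qquad
p_i(x)=\mathbb P\big(x_i+\eta_i>x_j+\eta_j\ \ \forall\,j\ne i\big)\,.
\]
\end{lemma}

\begin{proof}
The variables $\ex^{-x_i-\eta_i}$ are independent and exponential with rates $w_i\ex^{x_i}$. Their minimum is exponential with rate $\ex^{f(x)}$, and it is attained at $i$ with probability $p_i(x)$.
\end{proof}

\subsection{Metrics, cliques and simplices}

Call a pair $\{i,j\}$ \emph{exceptional} if $D_{ij}>0$. A \emph{clique} is a nonempty set of indices all of whose pairs are exceptional; singletons are cliques. We set
\[
\omega\coloneqq\text{the largest cardinality of a clique},\qquad\gamma\coloneqq\max_{i,j}D_{ij}\ge0\,.
\]

The \emph{radius} of a finite subset of a Euclidean space is the radius of the smallest closed ball containing it. We denote by $R_X$ the radius of $\{X_1,\dots,X_n\}$ in its linear span in $L^2$. It depends only on $d_X$, and $R_X^2\le\max_iC^X_{ii}$.

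A clique $S$ is an \emph{excess simplex} if there are affinely independent points $(a_i)_{i\in S}$ in a Euclidean space with $|a_i-a_j|^2=D_{ij}$ for $i,j\in S$. Its dimension is $|S|-1$ and its radius is that of the points $a_i$. We set
\begin{align*}
k&\coloneqq\text{the largest dimension of an excess simplex},\\
r&\coloneqq\text{the largest radius of an excess simplex}.
\end{align*}
Clearly $k\le\omega-1$. Let $V_S$ be the space of vectors $v\in\R^n$ supported in $S$ with $\sum_iv_i=0$. By Schoenberg's criterion (Lemma \ref{schoenberg}), a nonempty set $S$ is an excess simplex if and only if
\begin{equation}\label{crit}
(v,Dv)<0\qquad\forall\,v\in V_S\setminus\{0\}\,.
\end{equation}

Let $\mathcal I^n$ be the set of probability vectors in $\R^n$. The next lemma uses the minimal support argument of Motzkin and Straus \cite{MS}.

\begin{lemma}\label{support}
For every $x\in\R^n$ and $c>0$, the function
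\begin{equation}\label{defU}
U_x(\mu)\coloneqq(\mu,x)+\frac c2(\mu,D\mu)
\end{equation}
has a maximizer on $\mathcal I^n$ whose support is an excess simplex.
\end{lemma}

\begin{proof}
Take a maximizer $\mu$ whose support $S$ has minimal cardinality, and let $v\in V_S\setminus\{0\}$. The polynomial $s\mapsto U_x(\mu+sv)$ has a local maximum at $0$. Hence its linear coefficient vanishes and $(v,Dv)\le0$. If $(v,Dv)=0$ the polynomial is constant, and by increasing $s$ until a coordinate in $S$ vanishes we find a maximizer with smaller support. Therefore \eqref{crit} holds.
\end{proof}

\begin{lemma}\label{radius}
We have
\[
r^2=\frac12\max_{\mu\in\mathcal I^n}(\mu,D\mu)\le\frac\gamma2\,\frac k{k+1}\,.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{support} with $x=0$, it suffices to maximize over vectors $\mu$ supported in some excess simplex $S$. For these,
\[
\frac12(\mu,D\mu)=\frac12\sum_{i,j\in S}\mu_i\mu_j|a_i-a_j|^2=\min_z\sum_{i\in S}\mu_i|a_i-z|^2\,.
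\]
By the minimax theorem, the maximum of this expression over $\mu$ supported in $S$ is $\min_z\max_{i\in S}|a_i-z|^2$, the squared radius of $S$. This proves the equality. For the same vectors $\mu$ we have $(\mu,D\mu)\le\gamma(1-\sum_i\mu_i^2)\le\gamma(1-1/|S|)$, which gives the inequality.
\end{proof}

\subsection{A weaker condition}

Here are our main results. The first one depends on the two vectors only through the difference $D$.

\begin{theorem}\label{main1}
For all centered Gaussian vectors $X,Y$ in $\R^n$ and every $f$ of the form \eqref{deff},
\begin{equation}\label{bound1}
\E f(X)-\E f(Y)\le r\sqrt k\le\sqrt{\frac{\gamma k}2}\le\sqrt{\frac{\gamma(\omega-1)}2}\,.
\end{equation}
\end{theorem}

The second one involves the size of the two metrics, but it is logarithmic in $\omega$.

\begin{theorem}\label{main2}
For all centered Gaussian vectors $X,Y$ in $\R^n$ and every $f$ of the form \eqref{deff},
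\begin{equation}\label{bound2}
\E f(X)-\E f(Y)\le(R_X+R_Y)\sqrt{2\log\omega}\,.
\end{equation}
\end{theorem}

Each of them reduces to Theorem \ref{old} when $\omega=1$. Both hold also with $f(x)$ replaced by $\max_i(x_i+b_i)$, for any $b\in\R^n$: apply them to $\beta X,\beta Y$ with $w_i=\ex^{\beta b_i}$, divide by $\beta$ and let $\beta\to\infty$.

\begin{remark}\label{coloring}
For comparison, here is what Theorem \ref{old} gives directly. Suppose that the indices receive colors $\pi(i)\in\{1,\dots,\chi\}$ in such a way that no exceptional pair is monochromatic. Let $g_1,\dots,g_\chi$ be standard Gaussians, independent of each other and of $Y$. The metric of the vector $(Y_i+\sqrt{\gamma/2}\,g_{\pi(i)})_i$ dominates $d_X$, whence
\begin{equation}\label{chrom}
\E f(X)-\E f(Y)\le\sqrt{\gamma/2}\;\E\max_{l\le\chi}g_l\le\sqrt{\gamma\log\chi}\,.
\end{equation}
With $\chi=n$ this is the one-sided form of the bound of \cite{C}. The number of colors needed is not bounded by any function of $\omega$. In Section \ref{pspin} we meet a case with $\omega\le N+1$ and $\chi$ exponential in $N$.
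\end{remark}

To prove Theorem \ref{main1} we apply Lemma \ref{interp} to a regularization of the maximum that is adapted to $D$. For $c>0$ and $U_x$ as in \eqref{defU}, let
\[
\Phi(x)\coloneqq\max_{\mu\in\mathcal I^n}U_x(\mu)\,.
\]
This function is convex and Lipschitz, and $\Phi(x+s\mathbf 1)=\Phi(x)+s$. Since $D_{ii}=0$, Lemma \ref{radius} gives
\begin{equation}\label{sandwich}
\max_ix_i\le\Phi(x)\le\max_ix_i+cr^2\,.
\end{equation}
In general $U_x$ is not concave, and $\Phi$ is not differentiable. The main point of the next lemma is that the singular part of its Hessian contributes with the favorable sign.

\begin{lemma}\label{key}
In the sense of distributions on $\R^n$,
\[
-\Tr\big(D\,\nabla^2\Phi\big)\le\frac kc\,.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the bound holds outside a closed null set.}
Let $S$ be an excess simplex of dimension $m$, and fix $i_0\in S$. By \eqref{crit} there is a basis $u_1,\dots,u_m$ of $V_S$ with $(u_l,Du_{l'})=-\delta_{ll'}$. We have
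\[
U_x\Big(e_{i_0}+\sum_ls_lu_l\Big)=x_{i_0}+\sum_ls_l\,(u_l,x+cDe_{i_0})-\frac c2\sum_ls_l^2\,.
\]
Thus $U_x$ is concave on the affine space $e_{i_0}+V_S$, and its maximum there is the polynomial
\[
\Phi_S(x)=x_{i_0}+\frac1{2c}\sum_{l=1}^m(u_l,x+cDe_{i_0})^2\,.
\]
It satisfies
\begin{equation}\label{piece}
-\Tr(D\nabla^2\Phi_S)=-\frac1c\sum_{l=1}^m(u_l,Du_l)=\frac mc\le\frac kc\,.
\end{equation}
Given $x$, take a maximizer as in Lemma \ref{support} and call $S$ its support. It is a local maximizer of $U_x$ on $e_{i_0}+V_S$, hence a global one. So for every $x$ there is an excess simplex $S$ with $\Phi(x)=\Phi_S(x)$.

Let $\mathcal N$ be the union of the zero sets of those differences $\Phi_S-\Phi_{S'}$ that are not identically zero. It is closed and has Lebesgue measure zero. At a point outside $\mathcal N$, distinct polynomials of our finite family take distinct values. By continuity, $\Phi$ coincides with one of them in a neighborhood of that point. Thus $\Phi$ is smooth on $\R^n\setminus\mathcal N$ and satisfies the required bound there, by \eqref{piece}.

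\smallskip

\emph{Step 2: the bound holds on $\R^n$ with $n-1$ in place of $k$.}
Let $\de\mu$ be the uniform probability measure on $\mathcal I^n$, and for $\lambda>0$ set
\[
\Psi_\lambda(x)\coloneqq\frac1\lambda\log\int_{\mathcal I^n}\ex^{\lambda U_x(\mu)}\,\de\mu\,.
\]
Fix $x$. Write $\langle\cdot\rangle$ for the average with density proportional to $\ex^{\lambda U_x}$, and let $\bar\mu\coloneqq\langle\mu\rangle\in\mathcal I^n$. Then $\nabla^2\Psi_\lambda(x)=\lambda\langle(\mu-\bar\mu)(\mu-\bar\mu)^T\rangle$. For $s\in[0,1)$ consider
\[
J(s)\coloneqq(1-s)^{n-1}\int_{\mathcal I^n}\ex^{\lambda U_x((1-s)\mu+s\bar\mu)}\,\de\mu\,.
\]
By a change of variables, $J(s)$ is the integral of $\ex^{\lambda U_x}$ over $(1-s)\mathcal I^n+s\bar\mu$, a subset of $\mathcal I^n$. Hence $J(s)\le J(0)$, and
\begin{align*}
0\ge\frac{J'(0)}{J(0)}&=-(n-1)+\lambda\big\langle(x+cD\mu,\bar\mu-\mu)\big\rangle\\
&=-(n-1)-c\lambda\big\langle(\mu-\bar\mu,D(\mu-\bar\mu))\big\rangle\\
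&=-(n-1)-c\Tr\big(D\nabla^2\Psi_\lambda(x)\big)\,.
\end{align*}
As $\lambda\to\infty$ the functions $\Psi_\lambda$ converge pointwise to $\Phi$, and they are uniformly bounded on compact sets. They therefore converge as distributions, and the distribution
\[
\Lambda\coloneqq\frac{n-1}c+\Tr(D\nabla^2\Phi)
\]
is nonnegative.

\smallskip

\emph{Step 3: conclusion.}
A nonnegative distribution is a nonnegative Radon measure, so $\Lambda$ dominates its restriction to $\R^n\setminus\mathcal N$. By Step 1 this restriction has density at least $(n-1-k)/c$. Since $\mathcal N$ is Lebesgue null, $\Lambda\ge(n-1-k)/c$ on all of $\R^n$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Fix $b\in\R^n$. Let $h$ be the convolution of $\Phi(\,\cdot+b)$ with a smooth, compactly supported probability density. Then $h$ satisfies the assumptions of Lemma \ref{interp}, and $-\Tr(D\nabla^2h)\le k/c$ everywhere by Lemma \ref{key}. Hence $\E h(X)-\E h(Y)\le k/(4c)$. When the support of the density shrinks to the origin, $h$ converges uniformly to $\Phi(\,\cdot+b)$. Together with \eqref{sandwich} this gives
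\[
\E\max_i(X_i+b_i)\le\E\Phi(X+b)\le\E\Phi(Y+b)+\frac k{4c}\le\E\max_i(Y_i+b_i)+cr^2+\frac k{4c}\,.
\]
The infimum of $cr^2+k/(4c)$ over $c>0$ is $r\sqrt k$. Now take $b=\eta$ as in Lemma \ref{gumbel}, independent of $X,Y$, and average. This proves the first inequality in \eqref{bound1}. The others follow from Lemma \ref{radius} and $k\le\omega-1$.
\end{proof}

For Theorem \ref{main2} we need a bound on a sum of Gibbs weights, each evaluated at its own shifted point. The counting is in the spirit of the random ordering proof of the Caro--Wei bound \cite{AS}.

\begin{lemma}\label{count}
For all $x\in\R^n$ and $s\ge0$,
\[
\sum_{i=1}^np_i(x+sAe_i)\le\omega\,.
\]
\end{lemma}

\begin{proof}
Let $y\coloneqq x+\eta$. By Lemma \ref{gumbel}, the sum is the expected cardinality of
\[
S\coloneqq\big\{i:\ y_i+sA_{ii}>y_j+sA_{ij}\ \ \forall\,j\ne i\big\}\,.
\]
If $i\ne j$ both belong to $S$, then
\[
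y_i+sA_{ii}>y_j+sA_{ij}\qquad\text{and}\qquad y_j+sA_{jj}>y_i+sA_{ij}\,.
\]
Adding these and using \eqref{DA} we get $sD_{ij}>0$. So $S$ is empty or a clique, and $|S|\le\omega$.
\end{proof}

We combine this lemma with an exponential moment along a rotation, as in the Maurey--Pisier proof of Gaussian concentration \cite{Pis}. There position and velocity are independent. Here they are correlated, and Lemma \ref{count} bounds the effect of the correlation.

\begin{proof}[Proof of Theorem \ref{main2}]
Subtracting one linear combination of $X_1,\dots,X_n$ from all the coordinates of $X$ changes neither $d_X$ nor $\E f(X)$. We may therefore assume that $C^X_{ii}\le R_X^2$ for all $i$, and likewise that $C^Y_{ii}\le R_Y^2$. For $\theta\in[0,\pi/2]$ let
\[
Z\coloneqq X\sin\theta+Y\cos\theta\,,\qquad Z'\coloneqq X\cos\theta-Y\sin\theta\,,
\]
and
\[
F_\theta\coloneqq\frac{\de}{\de\theta}f(Z)=\sum_ip_i(Z)Z_i'\,.
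\]
We have $\E[Z_i'Z]=\sin\theta\cos\theta\,Ae_i$ and $\E(Z_i')^2\le v_\theta^2$, where $v_\theta\coloneqq R_X\cos\theta+R_Y\sin\theta$.

Let $\lambda>0$. Tilting a Gaussian law by $\ex^{\lambda Z_i'}$ leaves the covariance of $Z$ unchanged and shifts its mean by $\lambda\E[Z_i'Z]$. Therefore
\[
\E\big[p_i(Z)\ex^{\lambda Z_i'}\big]=\ex^{\frac{\lambda^2}2\E(Z_i')^2}\,\E\,p_i\big(Z+\lambda\sin\theta\cos\theta\,Ae_i\big)\,.
\]
By Jensen's inequality and Lemma \ref{count},
\[
\ex^{\lambda\E F_\theta}\le\sum_i\E\big[p_i(Z)\ex^{\lambda Z_i'}\big]\le\omega\,\ex^{\lambda^2v_\theta^2/2}\,.
\]
Taking logarithms and optimizing over $\lambda$, we find $\E F_\theta\le v_\theta\sqrt{2\log\omega}$. The result follows since $f(X)-f(Y)=\int_0^{\pi/2}F_\theta\,\de\theta$ and $\int_0^{\pi/2}v_\theta\,\de\theta=R_X+R_Y$.
\end{proof}

Pairs with a small excess can be left out of the graph. For $\ve\ge0$, let $\omega_\ve$ be the clique number of the graph of pairs with $D_{ij}>\ve$.

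\begin{corollary}\label{slack}
For all centered Gaussian vectors $X,Y$, every $f$ of the form \eqref{deff} and every $\ve\ge0$,
\[
\E f(X)-\E f(Y)\le\frac\ve4+\min\left\{\sqrt{\frac{\gamma(\omega_\ve-1)}2}\,,\ \Big(R_X+R_Y+\sqrt{\ve/2}\Big)\sqrt{2\log\omega_\ve}\right\}.
\]
\end{corollary}

\begin{proof}
Let $\widetilde Y\coloneqq Y+\sqrt{\ve/2}\,g$, where $g$ is an independent standard Gaussian vector. Then $d^2_{\widetilde Y}(i,j)=d_Y^2(i,j)+\ve$ for $i\ne j$, and $R_{\widetilde Y}\le R_Y+\sqrt{\ve/2}$. Jensen's inequality in $g$ gives $\E f(\widetilde Y)\le\E f(Y)+\ve/4$. Apply the two theorems to $X$ and $\widetilde Y$.
\end{proof}

We end the section with the optimality of the bounds. Let $g_0,g_1,\dots$ be independent standard Gaussians and $\mathfrak m_l\coloneqq\E\max_{1\le i\le l}g_i$. Recall that $\mathfrak m_l>0$ for $l\ge2$ and that $\mathfrak m_l/\sqrt{2\log l}\to1$.

\begin{proposition}\label{sharp}
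\textup{(i)} Neither the bound $r\sqrt k$ in \eqref{bound1} nor the bound \eqref{bound2} remains true after multiplication by a universal constant smaller than one.

\textup{(ii)} Let $\mathcal G$ be a graph on $\{1,\dots,n\}$ with clique number $l$. Let $\kappa(\mathcal G)$ be the smallest constant $\kappa\ge0$ such that $\E f(X)-\E f(Y)\le\kappa(R_X+R_Y)$ for all weights and all $X,Y$ whose exceptional pairs are edges of $\mathcal G$. Then
\[
\tfrac12\,\mathfrak m_l\le\kappa(\mathcal G)\le\sqrt{2\log l}\,.
\]
\end{proposition}

\begin{proof}
(i) Take $w_i=1$, $Y=0$ and $X_i=\beta(u_i,g)$, where $g$ is a standard Gaussian vector in $\R^m$ and the $u_i$ are unit vectors. Then $k\le m$, $r\le\beta$, $R_X\le\beta$, $R_Y=0$, and
\[
\lim_{\beta\to\infty}\frac{\E f(X)-\E f(Y)}\beta=\E\max_i(u_i,g)\,.
\]
If the $u_i$ form a fine net of the sphere, the right side is arbitrarily close to $\E|g|$, and $\E|g|/\sqrt m\to1$. If they form an orthonormal basis, it equals $\mathfrak m_m$, and $\omega=m$. Let $m\to\infty$ in both cases.

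(ii) The upper bound follows from Theorem \ref{main2}. For the lower bound let $S$ be a clique of $\mathcal G$ with $l$ elements. Take $X$ with the law of $(\beta g_i)_i$, and $Y$ with the law of the vector equal to $\beta g_0$ on $S$ and to $\beta g_i$ at $i\notin S$. The exceptional pairs are those inside $S$, and $R_X,R_Y\le\beta$. Let $w_i=1$ on $S$ and send the other weights to zero. We obtain $2\beta\kappa(\mathcal G)\ge\beta\mathfrak m_l-\log l$, and we let $\beta\to\infty$.
\end{proof}

\section{Examples}

We discuss two models for which the hypothesis of Theorem \ref{old} can fail because of odd interactions. The inverse temperature is absorbed in the Hamiltonians.

\subsection{The mixed $p$-spin model}\label{pspin}

A \emph{mixture} is a series $\xi(x)=\sum_{p\ge1}\beta_p^2x^p$ with $\xi''(1)<\infty$. Let $\mathbb S_N\coloneqq\{\sigma\in\R^N:|\sigma|^2=N\}$, which contains $\{-1,1\}^N$. The mixed $p$-spin Hamiltonian is the centered Gaussian process on $\mathbb S_N$ with
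\[
\E\big[H_N(\sigma)H_N(\tau)\big]=N\xi\big(q(\sigma,\tau)\big)\,,\qquad q(\sigma,\tau)\coloneqq\frac{(\sigma,\tau)}N\,.
\]
Its squared metric is $2N(\xi(1)-\xi(q))$ and its radius is at most $\sqrt{N\xi(1)}$.

We first show that, to compare two mixtures, it is enough to look at nonnegative overlaps.

\begin{proposition}\label{mixtures}
Let $\Sigma\subset\mathbb S_N$ be finite, with positive weights $w$. Let $H_N,\widetilde H_N$ correspond to mixtures $\xi,\widetilde\xi$ such that, for some $\delta\in[0,1]$,
\[
\xi(1)-\xi(x)\le\widetilde\xi(1)-\widetilde\xi(x)\qquad\forall\,x\in[-\delta,1]\,.
\]
Then, with $m\coloneqq\min\{N,1/\delta\}$ and $1/0=\infty$,
\[
\E\log\sum_{\sigma\in\Sigma}w(\sigma)\ex^{H_N(\sigma)}\le\E\log\sum_{\sigma\in\Sigma}w(\sigma)\ex^{\widetilde H_N(\sigma)}+\Big(\xi(1)^{\frac12}+\widetilde\xi(1)^{\frac12}\Big)\sqrt{2N\log(1+m)}\,.
\]
\end{proposition}

\begin{proof}
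An exceptional pair has $q<-\delta$, so $\omega\le1+m$ by Lemma \ref{obtuse}. Apply Theorem \ref{main2}.
\end{proof}

For instance, take $\xi(x)=\beta^2x^3$, $\widetilde\xi(x)=\beta^2x^4$ and $\Sigma=\{-1,1\}^N$. The exceptional pairs are exactly those with negative overlap, and $\gamma=4\beta^2N$. A set without exceptional pairs has Hamming diameter at most $N/2$. By Kleitman's theorem \cite{Kl}, a subset of the cube with diameter at most $2t<N$ has at most $\sum_{i\le t}\binom Ni$ elements. Taking $t=\lceil N/4\rceil$, we see that the coloring in Remark \ref{coloring} needs exponentially many colors. So \eqref{chrom} gives an error of order $N$, while ours is $2\beta\sqrt{2N\log(N+1)}$.

\smallskip

We turn to the splitting of \cite{GT}. Let $N=N_1+N_2$ and write $\sigma=(\sigma^1,\sigma^2)$ for a point of $\mathbb S_{N_1}\times\mathbb S_{N_2}\subset\mathbb S_N$. The Hamiltonians of the two subsystems are independent.

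\begin{proposition}\label{split}
Let $\xi$ be a mixture, $M\coloneqq\min\{N_1,N_2\}$, and let $\Sigma\subset\mathbb S_{N_1}\times\mathbb S_{N_2}$ be finite, with positive weights $w$. Then
\[
\E\log\sum_{\sigma\in\Sigma}w(\sigma)\ex^{H_{N_1}(\sigma^1)+H_{N_2}(\sigma^2)}-\E\log\sum_{\sigma\in\Sigma}w(\sigma)\ex^{H_N(\sigma)}
\]
is bounded from above by each of the quantities
\begin{gather}
\big(4\xi''(1)M\big)^{2/3}\,,\label{err1}\\
\tfrac12+\Big(1+2\sqrt{N\xi(1)}\Big)\sqrt{2\log\big(1+2\xi''(1)M\big)}\,.\label{err2}
\end{gather}
\end{proposition}

\begin{proof}
Take $X=H_{N_1}+H_{N_2}$ and $Y=H_N$, indexed by $\Sigma$. For two configurations let $q_1,q_2$ be their overlaps in the two subsystems, so that $q=(N_1q_1+N_2q_2)/N$. Then
\[
D=2\big[N\xi(q)-N_1\xi(q_1)-N_2\xi(q_2)\big]\,.
\]
The error at $q$ of the linear interpolation of $x^p$ between $q_1$ and $q_2$ is $(q-q_1)(q-q_2)$ times the second divided difference. The latter is the sum of all monomials of degree $p-2$ in $q_1,q_2,q$. Since $(q-q_1)(q-q_2)=-N_1N_2(q_1-q_2)^2/N^2$, we get
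\begin{equation}\label{factor}
D=-\frac{2N_1N_2}N(q_1-q_2)^2K\,,\qquad K\coloneqq\sum_{p\ge2}\beta_p^2\sum_{\substack{i,j,l\ge0\\ i+j+l=p-2}}q_1^iq_2^jq^l\,.
\end{equation}
The overlaps are nonnegative definite kernels on $\Sigma$. By the Schur product theorem so is $K$. Its diagonal entries equal $\xi''(1)/2$, and $|K|\le\xi''(1)/2$.

Put $\Gamma\coloneqq4\xi''(1)M$. If $\Gamma=0$ then $D=0$ and Theorem \ref{old} applies, so assume $\Gamma>0$. By \eqref{factor}, $D\le8M\max\{-K,0\}$. Hence $\gamma\le\Gamma$, and for $\ve>0$ a pair with $D>\ve$ has $K<-\ve/(8M)$. Lemma \ref{obtuse} now gives
\[
\omega_\ve\le1+\Gamma/\ve\,.
\]
The first bound of Corollary \ref{slack} is then at most $\ve/4+\Gamma/\sqrt{2\ve}$, which equals \eqref{err1} for $\ve=2\Gamma^{2/3}$. The second bound with $\ve=2$ gives \eqref{err2}, because $R_X,R_Y\le\sqrt{N\xi(1)}$.
\end{proof}

The two theorems play different roles here. The error \eqref{err1} depends only on the smaller subsystem, while \eqref{err2} is better for large subsystems of comparable size.

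\begin{corollary}
Let $\xi$ be a mixture. Let $w_N$ be positive weights on $\{-1,1\}^N$ such that $w_{N_1+N_2}(\sigma^1,\sigma^2)\ge w_{N_1}(\sigma^1)w_{N_2}(\sigma^2)$ for all $N_1,N_2$, and $w_N\le\ex^{BN}$ for some constant $B$. Set $P_N\coloneqq\E\log\sum_\sigma w_N(\sigma)\ex^{H_N(\sigma)}$. Then $P_N/N$ has a finite limit $P$, and
\[
\frac{P_N}N\le P+C\sqrt{\frac{\log(N+1)}N}\qquad\forall\,N\ge1\,,
\]
where $C$ depends only on $\xi$.
\end{corollary}

\begin{proof}
By Proposition \ref{split}, $P_{N_1}+P_{N_2}-P_{N_1+N_2}$ is at most \eqref{err1} and at most \eqref{err2}. By Jensen's inequality $P_N/N\le B+\log2+\xi(1)/2$, so Lemma \ref{fekete} gives the limit. From \eqref{err2} we get
\[
\frac{P_N}N\le\frac{P_{2N}}{2N}+C'\sqrt{\frac{\log(N+1)}N}\,,
\]
with $C'$ depending only on $\xi$. Sum this inequality along $N,2N,4N,\dots$, using $\log(2^jN+1)\le(j+1)\log(N+1)$.
\end{proof}

\subsection{The Generalized Random Energy Model with a $p$-spin interaction}

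We use the growing trees of \cite{BG}. Fix numbers $\rho_i>0$ and $a_i\ge0$, $i\ge1$, with
\begin{equation}\label{hyp}
\sum_i\rho_i=1\,,\qquad\sum_ia_i<\infty\,.
\end{equation}
Let $\ell_i(N)\coloneqq\lfloor N\rho_i\rfloor$ and $L_N\coloneqq\sum_i\ell_i(N)\le N$. By dominated convergence $L_N/N\to1$. A configuration $\sigma\in\{-1,1\}^{L_N}$ is divided into blocks $\sigma_{[1]},\sigma_{[2]},\dots$, where block $i$ has $\ell_i(N)$ spins. The GREM energy is
\[
G_N(\sigma)\coloneqq\sqrt{L_N}\sum_{i:\,\ell_i(N)>0}\sqrt{a_i}\;g_i\big(\sigma_{[1]},\dots,\sigma_{[i]}\big)\,,
\]
where all the variables $g_i(\cdot)$ are independent standard Gaussians. We add an independent mixed $p$-spin Hamiltonian on the same spins, and set
\[
Q_N\coloneqq\E\log\sum_{\sigma\in\{-1,1\}^{L_N}}\ex^{G_N(\sigma)+H_{L_N}(\sigma)}\,.
\]
A system without spins has one configuration, of zero energy. For $\xi=0$ the convergence below is proved in \cite{BG}.

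\begin{theorem}\label{grem}
Assume \eqref{hyp} and let $\xi$ be a mixture, odd terms being allowed. There is $C$, depending only on $\xi$, such that
\begin{equation}\label{almost}
Q_{N_1+N_2}\ge Q_{N_1}+Q_{N_2}-C\min\{N_1,N_2\}^{2/3}\qquad\forall\,N_1,N_2\ge1\,.
\end{equation}
Moreover $Q_N/L_N$ converges to a finite limit as $N\to\infty$.
\end{theorem}

\begin{proof}
Let $N=N_1+N_2$. Since $\ell_i(N_1)+\ell_i(N_2)\le\ell_i(N)$, in block $i$ we can give $\ell_i(N_1)$ spins to a first subsystem and $\ell_i(N_2)$ other spins to a second one. This leaves $L'\coloneqq L_N-L_{N_1}-L_{N_2}\ge0$ spins unassigned. Write $\sigma=(\sigma^1,\sigma^2,\sigma')$ accordingly. All the Hamiltonians below are independent.

The GREM part is split as in \cite{BG}. If $j$ is the first block in which $\sigma$ and $\tau$ differ, their squared distance for $G_N$ is
\[
2L_N\sum_{i\ge j:\ \ell_i(N)>0}a_i\,.
\]
The restrictions of $\sigma,\tau$ to a subsystem cannot differ before block $j$, and a block that is nonempty in a subsystem is nonempty in the full system. As $L_{N_1}+L_{N_2}\le L_N$, the metric of $G_{N_1}(\sigma^1)+G_{N_2}(\sigma^2)$ is dominated by that of $G_N$. Theorem \ref{old}, applied conditionally on $H_{L_N}$ with weights $\ex^{H_{L_N}}$, gives
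\[
Q_N\ge\E\log\sum_\sigma\ex^{G_{N_1}(\sigma^1)+G_{N_2}(\sigma^2)+H_{L_N}(\sigma)}\,.
\]

Now condition on $G_{N_1},G_{N_2}$ and use $\ex^{G_{N_1}+G_{N_2}}$ as weights. Apply \eqref{err1} twice, first to separate $\sigma'$ from $(\sigma^1,\sigma^2)$ and then to separate $\sigma^1$ from $\sigma^2$. A step in which one part is empty costs nothing. The resulting partition function factorizes, and $\E\log\sum_{\sigma'}\ex^{H_{L'}(\sigma')}\ge L'\log2$ by convexity. With $c_\xi\coloneqq4\xi''(1)$ we obtain
\[
Q_N\ge Q_{N_1}+Q_{N_2}+\Big[L'\log2-(c_\xi L')^{2/3}\Big]-\big(c_\xi\min\{N_1,N_2\}\big)^{2/3}\,.
\]
The bracket is bounded from below, uniformly in $L'\ge0$, by a constant depending only on $\xi$. This proves \eqref{almost}.

By Jensen's inequality $Q_N/N\le\log2+\frac12\big(\xi(1)+\sum_ia_i\big)$. Lemma \ref{fekete} and $L_N/N\to1$ complete the proof.
\end{proof}

\section*{Appendix}

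The following facts are classical, and we include their short proofs. The first is due to Schoenberg \cite{S}.

\begin{alemma}\label{schoenberg}
A nonempty set $S\subseteq\{1,\dots,n\}$ is an excess simplex if and only if \eqref{crit} holds.
\end{alemma}

\begin{proof}
If $D_{ij}=|a_i-a_j|^2$ on $S$, then $(v,Dv)=-2|\sum_iv_ia_i|^2$ for $v\in V_S$. This is negative for $v\ne0$ when the points are affinely independent. Conversely, under \eqref{crit} the form $-\frac12(\cdot,D\,\cdot)$ is a scalar product on $V_S$. Fix $i_0\in S$. The points $a_i\coloneqq e_i-e_{i_0}$ are affinely independent, and their squared distances for this scalar product are the numbers $D_{ij}$. In particular these are positive for $i\ne j$, so $S$ is a clique.
\end{proof}

\begin{alemma}\label{obtuse}
\textup{(i)} If a nonnegative definite $m\times m$ matrix has diagonal entries $K_0$ and off-diagonal entries at most $-\delta<0$, then $m\le1+K_0/\delta$.

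\textup{(ii)} At most $N+1$ vectors of $\R^N$ can have pairwise negative scalar products.
\end{alemma}

\begin{proof}
(i) The sum of all the entries is nonnegative and at most $mK_0-m(m-1)\delta$.

(ii) Given $N+2$ such vectors $v_i$, there are coefficients $t_i$, not all zero, with $\sum_it_i=0$ and $\sum_it_iv_i=0$. Both signs occur among them. The vector $u\coloneqq\sum_{t_i>0}t_iv_i=\sum_{t_j<0}|t_j|v_j$ then satisfies $|u|^2=\sum_{t_i>0>t_j}t_i|t_j|(v_i,v_j)<0$, which is absurd.
\end{proof}

The last one is a variant of Fekete's lemma.

\begin{alemma}\label{fekete}
If a real sequence $(Q_N)_{N\ge1}$ satisfies \eqref{almost} for some $C\ge0$, and $\sup_NQ_N/N<\infty$, then $Q_N/N$ has a finite limit.
\end{alemma}

\begin{proof}
Fix $M$ and write $N=jM+s$ with $1\le s\le M$. Iterating \eqref{almost} gives $Q_N\ge Q_s+j(Q_M-CM^{2/3})$. Hence
\[
\liminf_{N\to\infty}\frac{Q_N}N\ge\frac{Q_M}M-CM^{-1/3}>-\infty\,.
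\]
Take the upper limit as $M\to\infty$.
\end{proof}

\end{document}
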